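# Long Steps in the Iterative Solution of the Functional Equations of Undiscounted Markov Renewal Programming

Claude

*Autonomous unpublished manuscript*

Schweitzer's iteration for undiscounted Markov renewal programming converges when its step size is below a certain bound, and for a constant step the bound cannot in general be raised. It is shown that a varying step may exceed the bound by any prescribed factor $b$, once in every $m$ iterations, if the other steps stay in a fixed closed interval inside the safe range. The spacing $m$ is polynomial in $b$ and does not depend on the program. Convergence holds for every finite program whose functional equations have a solution. The result does not extend to two players: every periodic schedule with a step above the bound fails to converge on some Markov renewal game.

## 1. Introduction

The equations to be solved are

$$v_i^*=\max_k\Big[q_i^k-g^*T_i^k+\sum_{j=1}^N P_{ij}^kv_j^*\Big],\qquad 1\le i\le N. \tag{1}$$

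Each state $i$ has finitely many alternatives $k$, with mean reward $q_i^k$, mean holding time $T_i^k>0$ and transition probabilities $P_{ij}^k$. We assume only that Eq. (1) has a solution. This is so, for example, if every policy has a single subchain.

Schweitzer [1] solved Eq. (1) by a finite-difference scheme with step size $\tau$. He gave a bound on $\tau$ which guarantees convergence, and showed by example that it is sharp. His example uses the same step at every iteration. We ask whether the bound must hold for *each* step, or whether short steps can compensate for long ones in a way that works for all programs at once.

The answer depends on the number of players. For periodic schedules and no decisions, the bound need hold only in a weighted mean. For periodic schedules and two opposing players, it must hold at every step. Our main result concerns one player, the case of Eq. (1), where arbitrarily long steps may be taken at a positive frequency.

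## 2. Schweitzer's Iterative Scheme

Put

$$r_i(v)=\max_k\Big[q_i^k+\sum_jP_{ij}^kv_j-v_i\Big]\Big/T_i^k .$$

With $v(0)_N=0$ and a schedule of steps $\tau_n>0$, the scheme is

$$g(n)=r_N(v(n)),\qquad v(n+1)_i=v(n)_i+\tau_n\,[\,r_i(v(n))-g(n)\,]. \tag{2}$$

Throughout, the unit of time is chosen so that

$$(1-P_{ii}^k)/T_i^k\le1\qquad\text{for all } i,k. \tag{3}$$

When the largest of these rates equals 1, Schweitzer's condition on a constant step is $\tau<1$.

Platzman [2] extended convergence to all programs with constant maximal gain. Varying steps in $[0,1]$ are covered by the theory of nonexpansive maps. The residual bound of Cominetti, Soto and Vaisman [3] gives convergence whenever $\sum\tau_n(1-\tau_n)=\infty$ and a solution exists, for games as well as programs. Lee and Ryu [4] give rates for Markov decision processes in this range.

Less is known above 1. Adaptive relaxation factors have been proposed as a means of acceleration [5, 6]. With discount factor $\beta$, Goyal and Grand-Clément [7] prove convergence for $\tau<2/(1+\beta)$, a margin which disappears as $\beta\to1$. Periodic long steps are known to work for gradient descent [8], by arguments in the Euclidean norm. We know of no earlier schedule with regularly recurring steps above 1 that has been proved to work for all Markov renewal programs.

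## 3. Steps Beyond the Bound

The case without decisions is an elementary eigenvalue calculation.

**Proposition 1.** *Let the schedule be periodic. Scheme (2) converges from every start, for all programs satisfying (3) with one alternative per state and a single subchain, if and only if the steps are not all equal to 1 and*

$$\sum_{\text{one period}}\tau_n(1-\tau_n)\ge0. \tag{4}$$

*Proof.* Let $\Pi(w)$ be the product of $1-\tau_n+\tau_nw$ over a period. Apart from an additive constant, a period multiplies the error by $\Pi(\tilde P)$, where $\tilde P_{ij}=\delta_{ij}+(P_{ij}-\delta_{ij})/T_i$ is stochastic. For $|w|\le1$,

$$|1-\tau+\tau w|^2=1-\tau+\tau|w|^2-\tau(1-\tau)|1-w|^2\le 1-\tau(1-\tau)|1-w|^2, \tag{5}$$

with equality if $|w|=1$. Under the stated conditions, the inequality of the arithmetic and geometric means gives $|\Pi(w)|<1$ for all such $w\ne1$. The eigenvalue 1 of $\tilde P$ is simple, so the scheme converges.

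Conversely, a deterministic cycle with unit holding times has the eigenvalue $w=e^{2\pi i/N}$. If (4) fails, then $|\Pi(w)|>1$ for large $N$. If all steps equal 1, the errors circulate forever. ∎

This calculation says little about Eq. (1), since the maximizing policy changes between iterations. The usual arguments also fail. A step $\tau>1$ is not order-preserving and can multiply the span of the error by $2\tau-1$, while no fixed number of short steps contracts the span for all programs.

In fact, no argument based only on order and nonexpansiveness can succeed. In a *Markov renewal game*, each maximum in Eq. (1) is replaced by a minimum over one player's choices of a maximum over the other's.

**Theorem 1.** *For every periodic schedule with some $\tau_n>1$, there is a finite game satisfying (3), with a single subchain under every pair of policies, on which scheme (2) fails to converge from some start.*

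The proof is in Section 7.

## 4. Proposed Schedules

Let $0<a\le\frac12$ and $b\ge1$. A schedule is of *type* $(a,b,m)$ if $a\le\tau_n\le b$ for all $n$, and any two indices with $\tau_n>1-a$ are at least $m$ apart. Steps at most $1-a$ are called *short*, and steps above 1 are called *long*. The simplest example repeats one step $b$ followed by $m-1$ steps $\frac12$.

**Theorem 2.** *For each $a\in(0,\frac12]$ there is a polynomial $f_a$ with the following property. Let the schedule be of type $(a,b,m)$ with $m\ge f_a(b)$. Let the program satisfy (3), and let Eq. (1) have a solution. Then, from every start, $g(n)\to g^*$ and $v(n)$ converges to a solution of Eq. (1). Moreover, for every solution $v^*$ and every $n$,*

$$\operatorname{sp}(v(n)-v^*)\le f_a(b)\operatorname{sp}(v(0)-v^*),$$

*where $\operatorname{sp}$ is the largest component minus the smallest.*

Neither the spacing nor the bound depends on the number of states, the rewards or the speed of mixing. The schedule need not be periodic. Since the theorem applies to every schedule of the given type, the steps may also be chosen from the iterates. Thus any relaxation rule can safely be used once in every $m$ iterations, provided that its value is clipped to $[a,b]$ and the other steps lie in $[a,1-a]$.

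## 5. Proof of Convergence

In this section $C$ denotes positive quantities, not always the same, which are bounded by polynomials in $b$ depending only on $a$. The symbol $O(\varepsilon)$ means at most $C\varepsilon$ in absolute value. We shall take $\varepsilon=1/C$ sufficiently small, and then $m\ge C/\varepsilon$. Norms are maximum norms.

### 5.1. Reduction

Fix a solution of Eq. (1). Following [1], define

$$\tilde P_{ij}^k=\delta_{ij}+\frac{P_{ij}^k-\delta_{ij}}{T_i^k},\qquad c_i^k=\frac{q_i^k+\sum_jP_{ij}^kv_j^*-v_i^*}{T_i^k}-g^*,$$

$$(Hx)(i)=\max_k\Big[c_i^k+\sum_j\tilde P_{ij}^k\,x(j)\Big].$$

The $\tilde P_{ij}^k$ are transition probabilities, and $\max_kc_i^k=0$. Alternatives with $c_i^k=0$ are called *conserving*. Since $r(v^*+x)=g^*+Hx-x$, the error $v(n)-v^*$ differs by a constant vector from the solution of

$$x_{n+1}=x_n+\tau_n(Hx_n-x_n), \tag{6}$$

where $x_0$ is $v(0)-v^*$ plus any constant. It therefore suffices to prove that $x_n$ converges and that

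$$\|x_n\|\le C\|x_0\|. \tag{7}$$

### 5.2. Operators on sequences

We work with operators acting on the iteration index. Sections 5.2 and 5.3 apply to any schedule of type $(a,b,m)$ indexed by all integers. A one-sided schedule is extended by $\tau_n=\frac12$ for $n<0$.

Let $\Pi(w)$ be the product of $1-\tau_l+\tau_lw$ over $L$ consecutive indices. At most $1+L/m$ of these steps are not short. Bound one such factor by $2b$, and apply (5) to the rest, using $\tau(1-\tau)\ge a/2$ for short steps and $\tau(1-\tau)\ge-b^2$ otherwise. For $m\ge6b^2/a$ this gives

$$|\Pi(w)|\le C\exp(-aL|1-w|^2/8),\qquad |w|\le1. \tag{8}$$

On bounded two-sided sequences define $(Df)(n)=[f(n+1)-f(n)]/\tau_n$, and put

$$W=I+D,\qquad B=I+aD,\qquad F=W^{-1},\qquad R=(I+bD)^{-1}.$$

The two inverses have zero entries for $s\ge n$, and for $s<n$

$$F(n,s)=\tau_s\prod_{s<l<n}(1-\tau_l),\qquad R(n,s)=\frac{\tau_s}{b}\prod_{s<l<n}\Big(1-\frac{\tau_l}b\Big). \tag{9}$$

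These entries decay geometrically, in the case of $F$ by (8) with $w=0$. The operators $W,B,F,R$ commute and fix the constant sequence $\mathbf 1$. The matrices $B$ and $R$ are stochastic. If $e_n$ is the $n$th unit row vector, then

$$e_{n+1}=e_n(1-\tau_n+\tau_nW). \tag{10}$$

Put $\omega(j)=(1+|j|)^{-3}$. Call a matrix *localized* if its $(n,s)$ entry is at most $C\omega(n-s)$ in absolute value. The matrices above are localized. So is any product of boundedly many localized matrices, because $\omega*\omega\le C\omega$.

**Lemma 1.** *The matrix $\Psi=\sum_{j\ge0}\omega(j)(B^j+R^j)$ satisfies*

$$\omega(n-s)/C\le\Psi(n,s)\le C\omega(n-s).$$

*Proof.* Let $s\ge n$. The powers of $R$ contribute only the term $R^0=I$. The chain with matrix $B$, started at $n$, reaches $s$ at a time which is at least $s-n$ and has mean at most $(b/a)(s-n)$. It stays there for a mean time at most $b/a$. Since $\omega$ is convex and decreasing on $[0,\infty)$, the sum $\sum_j\omega(j)B^j(n,s)$ lies between $\omega(b(s-n)/a)$ and $(b/a)\omega(s-n)$.

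Let $s<n$. The chain with matrix $R$ visits the indices $l<n$ independently, with probabilities $\tau_l/b$. Hence $\Psi(n,s)=(\tau_s/b)\,E\,\omega(1+Y)$, where $Y$ counts visits strictly between $s$ and $n$. The lower bound follows from $Y\le n-s-1$. The upper bound follows from $EY\ge(a/b)(n-s-1)$ and Chernoff's bound $\Pr(Y\le EY/2)\le e^{-EY/8}$. ∎

Fix $J=\lceil12/a\rceil+4$.

**Lemma 2.** *For $K\ge1$, the entry $(D^{J+1}F^K)(n,s)$ vanishes unless $K\le J+1+|n-s|$, and*

$$|(D^{J+1}F^K)(n,s)|\le C(1+|n-s|)^{-(J+2)/2}.$$

*Proof.* For $s<n$, let $\Pi$ be the product over $s<l<n$. By (9), $F^K(n,s)$ is the coefficient of $w^{K-1}$ in $\tau_s\Pi(w)$. This also holds for $K\le0$, when both are zero. Since $D=F^{-1}-I$, the required entry is the coefficient of $w^{K-1}$ in $\tau_s(w-1)^{J+1}\Pi(w)$. The degree of this polynomial gives the first assertion. Cauchy's formula on $|w|=1$, with (8), gives the second.

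For $s\ge n$, only nonnegative powers of $W$ in the expansion of $(W-I)^{J+1}W^{-K}$ contribute. A nonzero entry thus requires $K\le J+1$ and $s\le n+J$, and is at most $C$ in absolute value. ∎

### 5.3. A random representation of the schedule

For $1\le\sigma\le b$ put

$$U_\sigma=(I+\sigma D)F=\sigma I-(\sigma-1)F.$$

In particular $U_1=I$.

Fix an index $\nu$. We shall draw random digits $\xi_{\nu-1},\xi_{\nu-2},\ldots\in\{0,1\}$, in this order. Let $\mathcal F_n$ be generated by the digits with index at least $n$.

**Lemma 3.** *If $\varepsilon\le1/C$ and $m\ge C/\varepsilon$, there are such digits, with*

$$\pi_n:=\Pr(\xi_n=1\mid\mathcal F_{n+1})\ge a/2,$$

*together with numbers $\sigma_n\in[1,b]$ and $\mathcal F_n$-measurable summable rows $\mu_n$ $(n\le\nu)$, such that $\sigma_\nu=1$, $\mu_\nu=e_\nu$, $\mu_n\mathbf 1=1$, and*

$$\mu_{n+1}=E[\mu_nW^{\xi_n}\mid\mathcal F_{n+1}], \tag{11}$$

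$$|\mu_n(s)-U_{\sigma_n}(n,s)|\le C\varepsilon\,\omega(n-s)\quad\text{for all $s$ and all outcomes}, \tag{12}$$

$$U_{\sigma_n}(n,s)\le\varepsilon\,\omega(n-s)\quad\text{for }s\ne n. \tag{13}$$

*Proof.* Immediately below each long index $l<\nu$, mark off $\lceil b/\varepsilon\rceil$ consecutive blocks of $J$ indices. They occupy at most $m/2$ indices, so all their steps are short. We build $\mu_n$ from a main part $\alpha_n$, with $\alpha_\nu=e_\nu$, and one remainder for each block.

*Outside the blocks.* If $\tau_n\le1$, let $\xi_n=1$ with probability $\tau_n$, independently of the digits already drawn, and put $\sigma_n=1$ and $\alpha_n=e_n$. If $\tau_n>1$, let $\xi_n=1$, and put $\sigma_n=\tau_n$ and $\alpha_n=e_nU_{\tau_n}$. In both cases (10) gives $E[\alpha_nW^{\xi_n}\mid\mathcal F_{n+1}]=e_{n+1}$.

*Within a block.* The blocks below $l$ reduce $\sigma$ from $\tau_l$ to 1 in equal decrements, each at most $\varepsilon$. Consider the block $u\le n<u+J$. It is entered with $\alpha_{u+J}=e_{u+J}U_\sigma$, and is to reduce $\sigma$ to $\sigma'$.

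Let $\Pi$ be the product over this block, and write $d=w-1$. Let $\tilde\Pi-\Pi$ be the Taylor polynomial of degree $J$, at $d=0$, of $(\sigma-\sigma')d\,\Pi/(1+\sigma'd)$. Comparing degrees gives

$$(1+\sigma d)\Pi=(1+\sigma'd)\tilde\Pi+\kappa d^{J+1}$$

for a number $\kappa$. Both $\kappa$ and the coefficients of $\tilde\Pi-\Pi$ are $O(\varepsilon)$, and $\tilde\Pi(1)=1$. By (10),

$$e_{u+J}U_\sigma=e_uU_{\sigma'}\tilde\Pi(W)+\kappa\,e_uD^{J+1}F. \tag{14}$$

Let $\Pi_K$ and $\tilde\Pi_K$ be the coefficients of $w^K$. Since $\Pi_K\ge a^J$ for $0\le K\le J$, we have $\tilde\Pi_K/\Pi_K=1+O(\varepsilon)$. Start with the law of independent digits having means $\tau_n$ in the block, and multiply the probability of each pattern with $K$ ones by $\tilde\Pi_K/\Pi_K$. Draw the block's digits from this law, independently of those already drawn. Their sum has generating function $\tilde\Pi$, and $\pi_n\ge a/2$ when $\varepsilon$ is small.

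For $n$ in the block put $\sigma_n=\sigma'$ and

$$\alpha_n=e_uU_{\sigma'}\,E[W^{\xi_u+\cdots+\xi_{n-1}}\mid\mathcal F_n].$$

Thus $\alpha_u=e_uU_{\sigma'}$, as the next stage requires. The conditional probabilities here are within a factor $1+O(\varepsilon)$ of those for independent digits. By (10), $\alpha_n$ therefore satisfies (12). It also satisfies the recursion (11), except that on entry to the block the last term of (14) is left over.

*The remainders.* We carry that term through all lower indices. For $n<u+J$ write $j=u+J-n$, and put

$$K_n=\xi_n+\cdots+\xi_{u+J-1},\qquad Z_n=Z_{n+1}\,\frac{j+3\xi_n/\pi_n}{j+3},$$

starting from $K_{u+J}=0$ and $Z_{u+J}=1$. Since $E[Z_n\mid\mathcal F_{n+1}]=Z_{n+1}$, the rows

$$\beta_n=\kappa Z_n\,e_uD^{J+1}F^{1+K_n}$$

satisfy (11). Also $\beta_{u+J}$ is the leftover term, and $\beta_n\mathbf 1=0$.

Let $\mu_n$ be $\alpha_n$ plus the rows $\beta_n$ of all blocks with $u+J>n$. Then (11) holds exactly, and $\mu_n\mathbf 1=1$.

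To estimate $Z_n$, note that the $i$th digit 1 is drawn no earlier than the $i$th draw. Hence

$$Z_n\le\prod_{i=1}^{j}\frac i{i+3}\ \prod_{i=1}^{K_n}\Big(1+\frac6{ai}\Big)\le6\,\omega(j)\,(1+K_n)^{6/a}.$$

Since $(J+2)/2\ge6/a+3$, the two assertions of Lemma 2 give

$$|\beta_n(s)|\le C\varepsilon\,\omega(n-u)\,\omega(u-s).$$

Summing over $u$ proves (12).

Finally, if $\sigma_n>1$, the nearest long index below $n$ is at distance at least $m/2$. So $F(n,s)\ge0$ unless $n-s>m/2$, in which case (8) gives $|F(n,s)|\le C\omega(n-s)/m$. This proves (13). ∎

We next correct the signs of these rows. Put

$$G=WR=\tfrac1bI+\big(1-\tfrac1b\big)R,\qquad \lambda_n^-=\mu_n(I-\eta G\Psi),\qquad\lambda_n^+=\mu_nG(I+\eta\Psi),$$

where $0<\eta\le\frac15$. Both families satisfy (11), because $G$ and $\Psi$ commute with $W$.

The matrix $U_\sigma G=(\sigma/b)I+(1-\sigma/b)R$ is stochastic. By Lemma 1, therefore, $(U_\sigma G\Psi)(n,s)\ge\omega(n-s)/C$. The error in (12) contributes at most $C\varepsilon\omega(n-s)$ to either row, with $C$ independent of $\eta$. Choose $\eta=C\varepsilon$ large enough to outweigh this error and (13), and take $\varepsilon$ small enough that $\eta\le\frac15$. Since $\Psi\mathbf 1<\frac52\mathbf 1$, we obtain

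$$\lambda_n^-(s)\le0\ \ (s\ne n),\qquad\lambda_n^-\mathbf 1\ge\tfrac12,\qquad\lambda_n^+(s)\ge0\ \ (\text{all }s). \tag{15}$$

Moreover,

$$\begin{aligned}\lambda_n^-(s)&=U_{\sigma_n}(n,s)+O(\varepsilon)\,\omega(n-s),\\ \lambda_n^+(s)&=(U_{\sigma_n}G)(n,s)+O(\varepsilon)\,\omega(n-s).\end{aligned} \tag{16}$$

The leading terms in (16) are localized and vanish for $s>n$.

### 5.4. Boundedness

Let $x_s$ be a bounded two-sided sequence of vectors, and write $x(i)$ for the sequence of its $i$th components.

Define a random state $X_n$, starting from $X_\nu=i$. If $\xi_n=0$, let $X_n=X_{n+1}$. If $\xi_n=1$, select an alternative $k$, depending on $n$ and $X=X_{n+1}$, and move to $j$ with probability $\tilde P^k_{Xj}$. The moves use randomness independent of the digits. Write $c_n=c_X^k$ and

$$\rho_n=Wx(X)-c_n\mathbf 1-\sum_j\tilde P_{Xj}^k\,x(j).$$

For $\lambda=\lambda^-$ or $\lambda^+$, and any $n_0<\nu$, repeated use of (11) gives

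$$\lambda_\nu x(i)=E\,\lambda_{n_0}x(X_{n_0})+E\sum_{n_0\le n<\nu}\xi_n\big[(\lambda_n\mathbf 1)c_n+\lambda_n\rho_n\big]. \tag{17}$$

At each index $s$ where (6) holds, $(Wx)_s=Hx_s$. Hence $\rho_n(s)\ge0$ there, *whichever alternative was selected*.

Now take the iterates $x_0,\ldots,x_\nu$, and extend them by $x_s=x_0$ for $s<0$ and $x_s=x_\nu$ for $s>\nu$. Let $A=\max_s\|x_s\|$ and $n_0=0$. For $s<0$ and for $s\ge\nu$ we have $(Wx)_s=x_s$, and so $\rho_n(s)\ge-2\|x_s\|$. By (16) and the convergence of $\sum_{j>0}j\,\omega(j)$, either family satisfies

$$|\lambda_0x(X_0)|+\sum_{0\le n<\nu}\ \sum_{s\notin[0,\nu)}2\,|\lambda_n(s)|\,\|x_s\|\le C\|x_0\|+C\varepsilon A. \tag{18}$$

For an upper bound, use $\lambda^-$ and select at index $n$ an alternative attaining the maximum in $Hx_n$. Then $\rho_n(n)=0$ and $c_n\le0$. By (15), the terms of (17) with $0\le s<\nu$ are nonpositive, and the others are bounded above by (18). Since $\lambda_\nu^-x(i)=x_\nu(i)+O(\varepsilon)A$,

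$$x_\nu(i)\le C\|x_0\|+C\varepsilon A. \tag{19}$$

The same bound holds at every earlier index, since $A$ is nondecreasing in $\nu$.

For a lower bound, use $\lambda^+$ and select conserving alternatives. Then (15)–(18) give

$$\tfrac1b\,x_\nu(i)+\big(1-\tfrac1b\big)(Rx(i))(\nu)\ge-C\|x_0\|-C\varepsilon A. \tag{20}$$

Here $(Rx(i))(\nu)$ is an average of earlier values, and is bounded above by (19). Thus $\|x_\nu\|\le C\|x_0\|+C\varepsilon A$. Applying this at every index up to $\nu$ gives $A\le C\|x_0\|+C\varepsilon A$. Taking $C\varepsilon\le\frac12$ proves (7).

### 5.5. Convergence

Call a state *critical* if it is recurrent under some policy made of conserving alternatives. On a subchain of such a policy, with matrix $\tilde P$ and stationary distribution $\pi$,

$$x_{n+1}=(1-\tau_n+\tau_n\tilde P)x_n+y_n,\qquad y_n\ge0.$$

The bounded sequence $\pi x_n$ has increments $\pi y_n$, so $\sum y_n<\infty$.

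By (8), the products $\Pi(w)$ tend to zero geometrically as $L\to\infty$ at each eigenvalue $w\ne1$ of $\tilde P$, uniformly in their position in the schedule. So do their derivatives of each fixed order, by Leibniz's rule and (8) applied to the runs of undifferentiated factors. Hence $\Pi(\tilde P)\to\mathbf 1\pi$ uniformly. It follows that $x_n$ converges on every critical state.

Choose $n_j\to\infty$ so that $x_{n_j+s}$ and $\tau_{n_j+s}$ converge for every integer $s$. The limiting schedule is of type $(a,b,m)$. The limit $\bar x_s$ is a bounded two-sided solution of (6), independent of $s$ on the critical states. It therefore also solves (6) for the operator $H'$ obtained by making the critical states absorbing, with zero reward.

Let $A=\sup_s\|\bar x_s\|$. Iterate $H'$ from the vector equal to $\bar x$ on the critical states and to $-A$ elsewhere. The iterates increase and are at most $A$, so they converge to a fixed point $z$ of $H'$. The sequence $x'_s=\bar x_s-z$ vanishes on the critical states. It solves (6) for the modified program with rewards $c'=c+\tilde Pz-z$, which again satisfy $\max_kc_i'^k=0$.

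Every policy with $c'=0$ reaches the critical states. Otherwise it would have a subchain avoiding them, on which $\pi c=\pi c'=0$. Then $c=0$ on that subchain, making it critical. Let $h_i$ be the largest expected number of moves to the critical states under such policies. For a sufficiently large $\Gamma$, depending on the program,

$$\sum_j\tilde P_{ij}^kh_j\le h_i-1+\Gamma|c_i'^k|$$

for all noncritical $i$ and all $k$. Consequently the expected number of moves which $X$ makes from noncritical states is at most $\|h\|+\Gamma\,E\sum\xi_n|c_n'|$.

Apply (17) to $x'$, with the same two selection rules as before. Now $\rho_n\ge0$ at every index. For $\lambda^-$, boundedness of $x'$ and (15) show that $E\sum\xi_n|c_n'|$ stays bounded as $n_0\to-\infty$. For $\lambda^+$ this sum is zero.

Since $\pi_n\ge a/2$, infinitely many digits equal 1. In either case, therefore, $X$ is absorbed with probability one, and the first term on the right of (17) tends to zero. Thus

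$$\lambda_\nu^-x'(i)\le0\le\lambda_\nu^+x'(i)\qquad\text{for all }\nu,i.$$

These give (19) and (20) for $x'$, without the terms $C\|x_0\|$ and with $A$ replaced by $A'=\sup_s\|x_s'\|$. Hence $A'\le C\varepsilon A'$, and $A'=0$.

So $\bar x_s=z$ for all $s$. The vector $z$ is then a fixed point of $H$ and a limit point of $x_n$. Apply (7) with $v^*+z$ in place of $v^*$, starting at $n_j$. It gives $\|x_n-z\|\le C\|x_{n_j}-z\|$ for $n\ge n_j$, so $x_n\to z$. This proves Theorem 2. ∎

## 6. Motivating the Proof

In the sampling interpretation of [1], a step $\tau\le1$ is the probability of a move. A long step has no such meaning. Lemma 3 replaces it by a sure move, with weight $\tau$ on the current iterate and negative weight on earlier ones.

With one player these negative weights are harmless. The alternative selected at index $n$ gives a lower bound on $Hx_s$ at every other index $s$, so a negative weight there produces an error of the right sign. The excess weight is then removed gradually during the short steps. What remains is a high-order difference, small enough to be outweighed by $\eta\Psi$.

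The use of convexity to average a Bellman inequality over time is in the spirit of Krylov [9]. The Fourier estimate in Lemma 2 is of a kind familiar from linear difference schemes [10].

## 7. Divergence for Games

We now prove Theorem 1. A periodic trajectory is constructed first, and a game is then fitted to it by Lipschitz extension. Bravo and Cominetti [11] used a related construction, based on distances between iterates, to obtain sharp rates for steps in $[0,1]$.

Let $p$ be the period, and put $Q(t,s)=\prod_{t\le l<s}(1-\tau_l)$. Multiplying all steps by $\gamma<1$ has the same effect as dividing all holding times by $\gamma$, which preserves (3). Choose $\gamma$ near 1, outside a countable set. We may thus assume that some step exceeds 1, that none equals 1, and that $Q(t,s)\ne1$ for all $t<s$.

If (4) now fails, Proposition 1 supplies the example. Otherwise its proof, with $w=0$, shows that $Q(t,s)\to0$ geometrically as $s-t\to\infty$. So $F$ is defined by (9), and $|Q(t,s)-1|$ is bounded away from zero.

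For $r<t<s$,

$$\sum_{l\le r}[F(s,l)-F(t,l)]=Q(r+1,t)\,[Q(t,s)-1].$$

As $r$ ranges over $[t-p-1,t-1]$, the first factor takes both signs. Hence there are $\chi>0$ and $\ell$, independent of $s$ and $t$, such that some interval $S=[t-\ell,r]$ with $r<t$ satisfies

$$\sum_{l\in S}[F(s,l)-F(t,l)]\ge2\chi,\qquad\sum_{l<t-\ell}|F(s,l)-F(t,l)|\le\chi. \tag{21}$$

Define elapsed time by $\zeta_0=0$ and $\zeta_{n+1}=\zeta_n+\tau_n$. Then $W\zeta=\zeta+1$, so $F\zeta=\zeta-1$. Let $L$ be a large multiple of $p$, and let $\varphi$ parametrize by arc length a circle of circumference $\Lambda=\zeta_L$. The chord length

$$d(s,t)=|\varphi(\zeta_s)-\varphi(\zeta_t)|$$

is a metric on the residues modulo $L$.

**Lemma 4.** *If $L$ is large, then for each ordered pair of distinct residues $s,t$ there is an $L$-periodic sequence $y$, 1-Lipschitz for $d$, with*

$$(Fy)(s)-(Fy)(t)>d(s,t).$$

*Proof.* By exchanging $s,t$ and changing the sign of $y$ if necessary, we may take representatives with $0<\zeta_s-\zeta_t\le\Lambda/2$. Let $u$ be the unit vector along $\varphi(\zeta_s-1)-\varphi(\zeta_t-1)$, and put $\psi(l)=u\cdot\varphi(\zeta_l)$.

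The curvature of the circle is $2\pi/\Lambda$. Taylor's formula, with $F\mathbf 1=\mathbf 1$ and $F\zeta=\zeta-1$, gives $(F\psi)(n)=u\cdot\varphi(\zeta_n-1)+O(1/\Lambda)$. The constants in this proof depend only on the schedule. Thus

$$(F\psi)(s)-(F\psi)(t)=d(s,t)+O(1/\Lambda).$$

Let $\delta=\frac14\min\tau_n$, and define

$$y(l)=\max\Big\{\psi(l),\ \max_{j\in S}\,[\psi(j)+\delta-d(l,j)]\Big\}.$$

This sequence is periodic and 1-Lipschitz. It satisfies $\psi\le y\le\psi+\delta$, with $y=\psi+\delta$ on $S$.

For $j\in S$ and $r<l<s$, the chord from $\varphi(\zeta_j)$ to $\varphi(\zeta_l)$ points along the tangent at $(\zeta_j+\zeta_l)/2$. The vector $u$ is the tangent at $(\zeta_s+\zeta_t)/2-1$. These parameters differ by at most $\Lambda/4+O(1)$, so for large $L$ the angle between the two directions is at most $2\pi/3$. Therefore

$$\psi(l)-\psi(j)+d(l,j)\ge\tfrac12d(l,j)\ge\delta,$$

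and $y(l)=\psi(l)$. By (21),

$$(Fy)(s)-(Fy)(t)\ge d(s,t)+\delta\chi-O(1/\Lambda).\qquad∎$$

Index the finitely many ordered pairs by $i$. Let $y^i$ be the sequences of Lemma 4, and put $x^i=Fy^i$. There is a $\theta\in(0,1)$ such that

$$\theta\max_j\,[x^j(s)-x^j(t)]\ge d(s,t)\qquad\text{for all }s,t.$$

The game has one state for each $i$, and an absorbing state $N$ with zero reward. All holding times are 1. In state $i$ the minimizer chooses a residue $t$, and the maximizer then chooses an index $j$. The reward is $y^i(t)-\theta x^j(t)$. The next state is $j$ with probability $\theta$, and $N$ otherwise.

For every $s$,

$$\min_t\max_j\big[y^i(t)+\theta(x^j(s)-x^j(t))\big]=y^i(s).$$

Indeed each $t$ gives at least $y^i(t)+d(s,t)\ge y^i(s)$, and $t=s$ gives equality. Since $Wx^i=y^i$, it follows that $v(n)_i=x^i(n)$, with $v(n)_N=0$, is a trajectory of (2). It is periodic and not constant. This proves Theorem 1. ∎

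Together with [3], this shows that a periodic schedule works for all solvable games exactly when its steps are at most 1 and are not all equal to 1.

## 8. Choice of $m$

For the schedule consisting of one step $b$ and $m-1$ steps $\frac12$, Proposition 1 requires $m\ge1+4b(b-1)$. Polynomial growth of the spacing is therefore both necessary and sufficient. The polynomial supplied by our proof has high degree and is not intended as a practical prescription. We have not determined whether a constant multiple of $b^2$ suffices for programs.

No worst-case acceleration is claimed. By the Cauchy–Schwarz inequality, (4) forces the mean step of a periodic schedule to be at most 1. Schweitzer's bound thus still limits the mean step, although by Theorem 2 it does not limit individual steps.

## References

1. P. J. Schweitzer, Iterative solution of the functional equations of undiscounted Markov renewal programming, *J. Math. Anal. Appl.* **34** (1971).
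2. L. Platzman, Improved conditions for convergence in undiscounted Markov renewal programming, *Oper. Res.* **25** (1977).
3. R. Cominetti, J. A. Soto and J. Vaisman, On the rate of convergence of Krasnosel'skiĭ–Mann iterations and their connection with sums of Bernoullis, *Israel J. Math.* **199** (2014).
4. J. Lee and E. K. Ryu, Optimal non-asymptotic rates of value iteration for average-reward Markov decision processes, arXiv:2504.09913.
5. J. L. Popyack, R. L. Brown and C. C. White, Discrete versions of an algorithm due to Varaiya, *IEEE Trans. Automat. Control* **24** (1979).
6. M. Herzberg and U. Yechiali, Criteria for selecting the relaxation factor of the value iteration algorithm for undiscounted Markov and semi-Markov decision processes, *Oper. Res. Lett.* **10** (1991).
7. V. Goyal and J. Grand-Clément, A first-order approach to accelerated value iteration, arXiv:1905.09963.
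8. B. Grimmer, Provably faster gradient descent via long steps, *SIAM J. Optim.* **34** (2024).
9. N. V. Krylov, On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients, *Probab. Theory Related Fields* **117** (2000).
10. V. Thomée, Stability of difference schemes in the maximum-norm, *J. Differential Equations* **1** (1965).
11. M. Bravo and R. Cominetti, Sharp convergence rates for averaged nonexpansive maps, *Israel J. Math.* **227** (2018).
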